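# The Price of Removing the Gaussian Vector from Gaussian Kaczmarz: An Exponential Gap in Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric Gaussian Kaczmarz method replaces the random vector of the Gaussian Kaczmarz method by a thresholded residual. We determine what any such derandomization must cost, counting products with $A$ and $A^{\mathrm T}$ in exact arithmetic. Consider consistent systems with $m$ unit rows whose condition number is at most $\kappa$ after an unknown row scaling, where $2\le\kappa\le m^{1/4}$. In the worst case, every deterministic method needs $\Omega((m\kappa^2)^{1/3}/\log m)$ products to halve the error, and this is sharp up to the logarithm. Given $\kappa$, a block Kaczmarz method that reweights the rows with Gaussian vectors needs only $O(\kappa\log^{7/2}m)$ products with high probability. For bounded $\kappa$ the gap is exponential. The same method solves feasible linear inequalities, with $\kappa$ any upper bound on the least Hoffman condition number over all absolute norms. This number can be bounded even when every row scaling leaves the Euclidean one polynomially large.

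## Keywords

Gaussian Kaczmarz, Row Scaling, Linear Feasibility, Matrix–Vector Complexity, Lower Bound

## 1. Introduction

Consider a consistent linear system

$$Ax=b,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i^{\mathrm T}$. Write $\|\cdot\|$ for the Euclidean and spectral norms, and put

$$\kappa_*(A)=\inf\{\|DA\|\,\|(DA)^\dagger\| : D\text{ positive diagonal}\}.$$

The Kaczmarz method [2] projects onto one equation at a time. Strohmer and Vershynin [3] chose the equation at random, and Bai and Wu [4] favored large residuals. Yang [5] used distances to the hyperplanes in order to reduce the effect of row scaling. The Gaussian Kaczmarz method of Gower and Richtárik [6] combines all the equations through

$$x_{k+1}=x_k+\frac{\zeta_k^{\mathrm T}(b-Ax_k)}{\|A^{\mathrm T}\zeta_k\|^2}A^{\mathrm T}\zeta_k,\qquad \zeta_k\sim N(0,I).$$

Wen, Yin, Liao and Huang [1] joined these ideas in the geometric Gaussian Kaczmarz (GGK) method. It takes for $\zeta_k$ the residual restricted to the most distant hyperplanes. Related rules appear in [7] [8]. These methods aim to use many rows at once, avoid pseudoinverses and resist poor scaling. They are all deterministic, and they use $A$ only through its row norms and the *products* $Ax$ and $A^{\mathrm T}\zeta$. Can some deterministic rule make the number of products depend essentially on $\kappa_*$ alone?

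For the unscaled condition number, randomness does not help: Dereziński, Epperly and Meyer [9] showed that conjugate gradients is optimal up to a constant. Jambulapati et al. [10] gave a randomized algorithm that finds a nearly optimal row scaling at the cost of $\tilde O(\kappa_*^3)$ products, for full column rank. An advantage of randomization for backward error was proved in [11]. Deterministic lower bounds for matrix games were given in [12].

We answer the question negatively and find the deterministic complexity, up to a logarithm, for $2\le\kappa\le m^{1/4}$ (Theorem 2). Even for unit rows and $\kappa_*\le2$, no choice of thresholds, weights or momentum avoids $\Omega(m^{1/3}/\log m)$ products.

We also show that Gaussian vectors can compete with more than the best fixed scaling. Let $\mathcal P=\{x:Ax\le b\}$ be nonempty. A norm $\mathcal N$ on $\mathbb R^m$ is *absolute* if $|u|\le|v|$ entrywise implies $\mathcal N(u)\le\mathcal N(v)$. Weighted $\ell_p$ norms and group norms are examples. Let $\chi(A,b)$ be the infimum of all $H$ for which some absolute norm satisfies

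$$\mathcal N(Ax)\le\|x\|,\qquad \operatorname{dist}(x,\mathcal P)\le H\,\mathcal N\big((Ax-b)_+\big)\qquad\text{for all }x.\tag{2}$$

This number is finite by Hoffman's theorem [13], and it is invariant under row scaling. Accelerated methods [14] [15] attain a cost proportional to $H$, up to logarithms, for a given norm such as $\ell_2$ or $\ell_\infty$. Theorem 1 attains this cost for the best absolute norm, given only an upper bound on $\chi$.

System (1) is a special case. Write each equation as two inequalities and take $\mathcal N(u,u')=\|D\max(|u|,|u'|)\|/\|DA\|$. This gives $\chi\le\kappa_*(A)$.

Section 2 presents the randomized algorithm and its convergence. Section 3 treats deterministic methods, Section 4 compares the bounds, and Section 5 concludes. Arithmetic is exact, and only products are counted.

## 2. A Block Kaczmarz Algorithm with Gaussian Probes

**Algorithm 1** replaces the squared row norms of GGK by learned scales $c_i$, and the hard threshold by a high power. Gaussian vectors detect directions that the selected rows cover too heavily, and the scales of those rows are then increased.

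Several ingredients are borrowed. The accumulated squares follow AdaGrad [16], and the predicted, clipped sums follow predictive regret matching [17]. The probes adapt spectral filtering from robust statistics [18] [19]. The last step of the proof uses the Gaussian averaging behind the little Grothendieck inequality.

For an integer $p\ge16$, put

$$h=8p,\quad K=h^3,\quad \alpha=\frac1{16000K},\quad w_i(S,c)=\Big(\frac{S_i^2}{c_i}\Big)^p,\quad M(w)=A^{\mathrm T}\operatorname{diag}(w)A.$$

Operations on vectors are entrywise.

> **Algorithm 1.** One stage of block Kaczmarz with Gaussian probes.
>
> **Data:** $A,\ b,\ z_0,\ p,\ T$.
>
> 1. Set $r_0=Az_0-b$. If $r_0\le0$, return $z_0$.
> 2. Set $S_0=0$ and $c=K(r_0)_+^2+m^{-1}\|(r_0)_+\|_\infty^2\mathbf 1$.
> 3. For $t=1,\dots,T$:
>    - (a) Set $\tilde S=(S_{t-1}+r_{t-1})_+$ and $\zeta_t=(\tilde S^2/c)^{p-1}\tilde S$.
>    - (b) Set $z_t=z_{t-1}-\alpha A^{\mathrm T}\zeta_t$ and $r_t=Az_t-b$.
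>    - (c) Set $S_t=(S_{t-1}+r_t)_+$ and $c\leftarrow c+K(r_t-r_{t-1})^2$.
>    - (d) Perform the following probe $17p$ times. With $w=w(S_t,c)$, draw $\xi\sim N(0,\operatorname{diag}w)$ and form $v=M(w)^{p-1}A^{\mathrm T}\xi$. If $v\ne0$, put $u=(Av)^2/\|v\|^2$, find the least $\lambda\ge0$ with $u^{\mathrm T}w(S_t,c+\lambda u)\le1$, and set $c\leftarrow c+\lambda u$.
> 4. Return $\bar z=(z_1+\dots+z_T)/T$.

Finding $\lambda$ is a monotone scalar problem and uses no products. A stage therefore uses $O(p^2T)$ products.

**Theorem 1.** Suppose that $\mathcal P\ne\emptyset$, that $\frac12\le\|a_i\|\le1$ for all $i$, and that $\kappa\ge\max\{1,\chi(A,b)\}$. Let $p\ge\max\{16,\log_2m\}$ and $T=\lceil600\kappa\sqrt K\rceil$. With probability at least $1-T2^{-p}$,

$$\operatorname{dist}(\bar z,\mathcal P)\le\tfrac12\operatorname{dist}(z_0,\mathcal P).$$

Consequently, for $\varepsilon,\delta\in(0,1)$, repeated stages reduce the distance by the factor $\varepsilon$ with probability at least $1-\delta$, using

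$$O\Big(\kappa\,\log\frac2\varepsilon\,\log^{7/2}\frac{2m\kappa\log_2(2/\varepsilon)}{\delta}\Big)$$

products.

**Proof.** Let $c_t$ be the value of $c$ after iteration $t$, with $c_0$ its initial value. Call $t$ *good* if $\|M(w(S_t,c_t))\|\le128$. The index $0$ is good because $S_0=0$.

*Step 1: the probes.* Put $k=2p$. We need the known inequality (see [19])

$$0\preceq M'\preceq M\quad\Longrightarrow\quad \operatorname{tr}M'^k\le\operatorname{tr}(M^{k-1}M').\tag{3}$$

To verify it, write $M'=M^{1/2}CM^{1/2}$ with $0\preceq C\preceq I$. Then $M'$ has the eigenvalues of $C^{1/2}MC^{1/2}$. For a unit eigenvector $e$ of the latter, $f=C^{1/2}e$ has norm at most one, so Jensen's inequality gives $(f^{\mathrm T}Mf)^k\le f^{\mathrm T}M^kf$. Summing over an eigenbasis proves (3).

Let one probe change $w,M$ into $w',M'$. Then $w'\le w$ and $\sum_iw_i'(a_i^{\mathrm T}v)^2\le\|v\|^2$. Conditionally on the past, $v\sim N(0,M^{k-1})$. With $Y_i=a_i^{\mathrm T}M^{k-1}a_i$,

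$$w_i'Y_i\le16w_i'(a_i^{\mathrm T}v)^2+w_iY_i\,\mathbf 1\{|a_i^{\mathrm T}v|<\sqrt{Y_i}/4\}.$$

The indicated event has probability at most $1/5$. Sum over $i$, and use (3) and $16x^{k-1}\le(x^k+64^k)/4$ for $x\ge0$. Since $\operatorname{rank}M\le m$,

$$\mathbb E\operatorname{tr}M'^k\le16\operatorname{tr}M^{k-1}+\tfrac15\operatorname{tr}M^k\le\tfrac12\operatorname{tr}M^k+\tfrac m4\,64^k.$$

Suppose that $\|M\|\le2^{14}$ before the probes. After $17p\ge8k+1$ probes, the expected trace is at most $m64^k$. By Markov's inequality, the norm then exceeds $128$ with probability at most $m2^{-k}\le2^{-p}$.

*Step 2: the weights grow slowly.* Suppose that $t$ is good, and put $\rho=S_t/\sqrt{c_t}$. Since $\rho_i^{2p}\|a_i\|^2\le128$, we have $\rho_i\le512^{1/32}<5/4$. We claim that

$$r_t\le3\sqrt{c_t}/h.\tag{4}$$

Indeed, $c_t\ge K[(r_0)_+^2+\sum_{j=1}^t(r_j-r_{j-1})^2]$. If $t<h$, the Cauchy–Schwarz inequality gives $r_t\le\sqrt{hc_t/K}=\sqrt{c_t}/h$. If $t\ge h$, it gives $r_t\le r_j+\sqrt{c_t}/h$ for $t-h<j\le t$. These $h$ vectors $r_j$ sum to at most $S_t-S_{t-h}\le S_t$, and averaging proves (4).

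Put $\bar\rho=\rho+1/(2p)\le2$ and $\omega=\bar\rho^{\,2p-2}$. By (4),

$$(S_t+r_t)_+/\sqrt{c_t}+K^{-1/2}\le\bar\rho.\tag{5}$$

If $\rho_i\ge1/2$, then $\omega_i\le4e^2\rho_i^{2p}$. Otherwise $\omega_i\le2^{-p}\le1/m$. Hence

$$\|M(\omega)\|\le30\cdot128+1\le4000.\tag{6}$$

By (5), after line (c) of iteration $t+1$ we have $S_{t+1}/\sqrt c\le\bar\rho$. The weights at that point are at most $4\omega$, so Step 1 applies. By induction, all of $0,\dots,T$ are good with probability at least $1-T2^{-p}$. We work on this event.

*Step 3: an energy inequality.* Define

$$\phi(s,c)=\frac{s_+^{2p}}{2p\,c^{p-1}},\qquad \Phi_t=\sum_i\phi(S_{t,i},c_{t,i}).$$

Fix a row $i$ in iteration $t+1$. Write $s=(S_t+r_t)_i$, $c=c_{t,i}$ and $\Delta=(r_{t+1}-r_t)_i$. Then $\zeta_{t+1,i}=\partial_s\phi(s,c)$, and

$$\phi(s+\Delta,c+K\Delta^2)\le\phi(s,c)+\zeta_{t+1,i}\Delta+K\omega_i\Delta^2.\tag{7}$$

To see this, suppose first that $K\Delta^2\le c$. Drop the increase of $c$ and apply Taylor's theorem, noting that (5) bounds the second derivative on the segment by $(2p-1)\omega_i$. If instead $K\Delta^2>c$, then (5) bounds the left side by $(4K/p)\omega_i\Delta^2$ and bounds $|\zeta_{t+1,i}\Delta|$ by $2\sqrt K\omega_i\Delta^2$. Since $4K/p+2\sqrt K\le K$, (7) follows.

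Convexity gives $\phi(s,c)\le\phi(S_{t,i},c)+\zeta_{t+1,i}r_{t,i}$. During a probe, the derivative of the potential with respect to $\lambda$ is $-\frac{p-1}{2p}u^{\mathrm T}w$, which is at most $-1/4$ until the chosen $\lambda$ is reached. Let $\Lambda_t$ be the sum of the values $\lambda$ in iteration $t$, and let $d_t=z_t-z_{t-1}$. Summing (7) and using (6), we obtain

$$\Phi_t\le\Phi_{t-1}+\zeta_t^{\mathrm T}r_t+4000K\|d_t\|^2-\Lambda_t/4.$$

Let $x^*$ be the projection of $z_0$ onto $\mathcal P$, and put $R=\|z_0-x^*\|$. Since $\zeta_t\ge0$ and $A(z_t-x^*)\ge r_t$,

$$\|z_t-x^*\|^2\le\|z_{t-1}-x^*\|^2-2\alpha\zeta_t^{\mathrm T}r_t-\|d_t\|^2.$$

Multiply the former inequality by $2\alpha$, add the latter, and sum over $t$. As $\Phi_0=0$,

$$\sum_t\|d_t\|^2+\alpha\sum_t\Lambda_t\le2R^2.\tag{8}$$

*Step 4: every absolute norm.* Let $Q$ be the orthogonal projector onto the row space of $A$, and define

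$$X=K(z_0-x^*)(z_0-x^*)^{\mathrm T}+\frac{4R^2}mQ+K\sum_td_td_t^{\mathrm T}+\sum_{\text{probes},\,v\ne0}\lambda\frac{vv^{\mathrm T}}{\|v\|^2}.$$

By construction $c_{T,i}\le a_i^{\mathrm T}Xa_i$. By (8), $\operatorname{tr}X\le180^2KR^2$. For $g\sim N(0,X)$,

$$(A\bar z-b)_+\le\frac{S_T}T\le\frac{5}{4T}\sqrt{c_T}\le\frac5{4T}\sqrt{\frac\pi2}\;\mathbb E|Ag|.$$

Any norm in (2) satisfies $\mathcal N(\mathbb E|Ag|)\le\mathbb E\|g\|\le\sqrt{\operatorname{tr}X}$. Taking the infimum over these norms yields

$$\operatorname{dist}(\bar z,\mathcal P)\le283\,\chi\sqrt K R/T\le R/2.$$

For the last assertion, run $J=\lceil\log_2(1/\varepsilon)\rceil$ stages with the least admissible $p$ such that $2^p\ge JT/\delta$. □

Row norms need not be supplied. With $O(\log(2m/\delta))$ Gaussian products, they can all be estimated within a constant factor, which permits the normalization in Theorem 1. For (1) with $z_0=0$, the iterates stay in the row space, so the distance is the error with respect to $A^\dagger b$.

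## 3. The Complexity of Deterministic Methods

A *deterministic method* receives the dimensions, $b$, $\kappa$ and the exact row norms. It chooses each product as an arbitrary function of the previous answers, and finally returns a vector $\hat x$. Its memory and other computations are unrestricted. This class contains GGK and the methods of [7] [8].

**Theorem 2.** There are absolute constants $c>0$ and $m_0$ such that the following hold for even $m\ge m_0$ and $2\le\kappa\le m^{1/4}$.

(a) Suppose that a deterministic method uses at most $c(m\kappa^2)^{1/3}/\ln m$ products. Then there is a system (1) with $m$ unit rows, full column rank, $\kappa_*(A)\le\kappa$ and solution $x^*\ne0$, on which

$$\|\hat x-x^*\|\ge\|x^*\|/\sqrt2,\qquad\|b-A\hat x\|\ge\|b\|/50.$$

(b) On every consistent system with $m$ unit rows and $\kappa_*(A)\le\kappa$, Craig's conjugate gradient method, started at zero, approximates $A^\dagger b$ to relative error $\varepsilon\in(0,1)$ with $O((m\kappa^2)^{1/3}\log(2/\varepsilon))$ products.

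Part (b) is the classical outlier estimate [20], included to show sharpness. Part (a) uses a resisting oracle in the sense of [21]. The oracle hides the solution by altering a few rows after each query. The difficulty is to keep every row norm exactly one without changing an earlier answer. We use two standard tools: a maximal-volume argument and the Rademacher–Menshov decomposition. Notation in this section is independent of Section 2.

**Lemma 1.** Let $\mathcal Z\subseteq\mathbb R^N$ have dimension at most $t$, and let $R\subseteq\{1,\dots,N\}$ satisfy $|R|\ge k\ge t$. There is $F\subseteq R$ with $|F|=k$ such that

$$z_i^2\le\frac t{k+1}\sum_{j\in F\cup\{i\}}z_j^2\qquad(z\in\mathcal Z,\ i\in R\setminus F).$$

**Proof.** Let the columns of $Z$ be a basis of the restriction of $\mathcal Z$ to $R$, which we may assume nonzero. Choose $F$ to maximize $\det(Z_F^{\mathrm T}Z_F)$. The leverage scores $\ell_j$ of $Z_{F\cup\{i\}}$ sum to at most $t$. Deleting row $j$ multiplies its Gram determinant by $1-\ell_j$. Thus $\ell_i$ is the smallest score, and $\ell_i\le t/(k+1)$, which is the assertion. □

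**Lemma 2.** Let $0=P_0\preceq P_1\preceq\dots\preceq P_s$ be orthogonal projectors, where $s\le T$, and put $L=\lfloor\log_2T\rfloor+1$. If $D_t\succeq0$ and $\sum_{t=0}^sD_t\preceq\mu I$, then

$$\sum_{t=0}^s\|D_t^{1/2}P_tv\|^2\le\mu L^2\|P_sv\|^2.$$

**Proof.** For each dyadic interval $I=(i,j]\subseteq(0,s]$, put $Q_I=P_j-P_i$. Each $P_t$ is a sum of at most $L$ distinct matrices $Q_I$. The left side is therefore at most

$$L\sum_t\sum_I\|D_t^{1/2}Q_Iv\|^2\le\mu L\sum_I\|Q_Iv\|^2.$$

Each of the at most $L$ interval lengths contributes at most $\|P_sv\|^2$ to the last sum. □

**Proof of Theorem 2.** If $A$ has unit rows and $\|DA\|=1$, then $D\preceq I$. Hence the smallest nonzero singular value satisfies

$$\sigma_{\min}(A)\ge1/\kappa_*(A).\tag{9}$$

For (b), put $j=\lceil(m\kappa^2)^{1/3}\rceil$. Since $\operatorname{tr}A^{\mathrm T}A=m$, at most $j$ eigenvalues of $A^{\mathrm T}A$ exceed $m/j$. Annihilate them by factors $1-x/\lambda_i$, which have modulus at most one on $[0,m/j]$. The other nonzero eigenvalues lie in $[\kappa^{-2},m/j]$. A Chebyshev polynomial of degree $O(1+\kappa\sqrt{m/j}\log(2/\varepsilon))$, normalized to equal one at zero, has modulus at most $\varepsilon$ there. Craig's method minimizes the error over the Krylov space, so (b) follows. We turn to (a).

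*Step 1: parameters.* There is an absolute $c_0\in(0,1/2]$ with the following property. If $1\le d\le c_0N$, some $N\times d$ sign matrix keeps all singular values in $[0.9\sqrt N,1.1\sqrt N]$ after deletion of any at most $c_0N$ rows.

Indeed, by [22, Theorem 5.39], the singular values of a random $N'\times d$ sign matrix lie within $C\sqrt d+\tau$ of $\sqrt{N'}$, except with probability $2e^{-c'\tau^2}$. Take $\tau=\sqrt N/20$ and a union bound over the at most $(e/c_0)^{c_0N}$ deletions.

Put $N=m/2$ and

$$T=\Big\lfloor \frac{c(m\kappa^2)^{1/3}}{\ln m}\Big\rfloor+1,\qquad L=\lfloor\log_2T\rfloor+1,\qquad k=6L^2T,$$

$$\beta=\frac{30}{\kappa\sqrt N},\qquad \Lambda=\frac{4\beta T}{c_0},\qquad\nu=6T\Lambda^2.$$

Choose $c$ small and then $m_0$ large. Since $\kappa\le m^{1/4}$, we obtain

$$14L^2T^2\le c_0N/2,\qquad 9\nu L^2\le1/2.\tag{10}$$

Let $U=[u_1,\dots,u_{T+1}]$ be $\beta$ times a sign matrix as above. For $0\le t\le T$, define

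$$g_t=T^{-1/2}\sum_{j=t+1}^Tu_j+u_{T+1}.$$

Then $\|g_t\|\le1.6\beta\sqrt N$, $\|g_t\|_1\le2\beta N$ and $\|g_t\|_\infty\le\Lambda$.

The hard system will be

$$A=\begin{pmatrix}HV^{\mathrm T}&B\\0&I_N\end{pmatrix},\qquad b=\begin{pmatrix}g_0\\0\end{pmatrix}.\tag{11}$$

Here $V=[v_1,\dots,v_{T+1}]$ is orthogonal and $B$ is $N\times N$. The columns of $H$ are

$$h_t=\sqrt T(f_{t-1}-f_t)\quad(1\le t\le T),\qquad h_{T+1}=f_T,$$

where $f_0=g_0$ and the other $f_t$ are still to be chosen. By telescoping, a solution is

$$x^*=\Big(T^{-1/2}\sum_{t\le T}v_t+v_{T+1},\ 0\Big),\qquad\|x^*\|=\sqrt2.$$

We allow the method $T$ rounds, each asking for both $A^{\mathrm T}\zeta_t$ and $Ax_t$. We may assume that $x_T=\hat x$. Split $\zeta_t=(\zeta_t',\zeta_t'')$ and $x_t=(x_t',x_t'')$ according to (11). Initially put

$$\mathcal Z_0=\{0\},\quad R_0=\{1,\dots,N\},\quad \nu_0=(T+1)\beta^2,\quad\Gamma_0=(1-\nu_0)I,\quad B_0=\Gamma_0^{1/2}.$$

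Steps 2–4 describe round $t$.

*Step 2: hiding the solution.* Choose a $t$-dimensional space $\mathcal Z_t$ containing $\mathcal Z_{t-1}$ and $\zeta_t'$. Let $g$ equal $g_t$ on $R_{t-1}$ and zero elsewhere. Consider the polytope of vectors $\sigma$, supported on $\operatorname{supp}g$, such that

$$0\le\operatorname{sign}(g_i)\sigma_i\le\Lambda,\qquad\sum_i\operatorname{sign}(g_i)\sigma_i=\|g\|_1,\qquad g-\sigma\perp\mathcal Z_t.$$

It contains $g$. Choose a vertex $\sigma$. At most $t+1$ coordinates lie strictly between their bounds, so

$$|\operatorname{supp}\sigma|\le t+1+\|g\|_1/\Lambda\le T+1+c_0N/(2T).$$

Set $f_t=g-\sigma$. Then $f_t\perp\mathcal Z_t$ and $\|f_t\|_\infty\le\Lambda$.

Apply Lemma 1 to $\mathcal Z_t$, first on $R_{t-1}$ to obtain $F_t^1$, and then on $R_{t-1}\setminus F_t^1$ to obtain $F_t^2$. Put

$$G_t=\operatorname{supp}\sigma\cup F_t^1\cup F_t^2,\qquad R_t=R_{t-1}\setminus G_t.$$

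By (10), $|G_t|\le c_0N/T$. Thus $|R_t|\ge(1-c_0)N\ge2k$ throughout, and these choices are possible.

The vector $f_t$ agrees with $g_t$ on $R_t$ and vanishes outside $R_{t-1}$. Therefore $H$ and $U$ agree on the rows in $R_T$, which have squared norm $\nu_0\le\nu$. For $i\in G_t$, row $i$ of $H$ is already determined in round $t$, because all later $f_s$ vanish at $i$. Its squared norm satisfies

$$\nu_i\le T\beta^2+4T\Lambda^2+T\Lambda^2\le\nu.$$

Let $d_t$ have entries $\nu_i-\nu_0$ on $G_t$ and zero elsewhere. The sets $G_t$ are disjoint, so $\sum_t|d_{t,i}|\le\nu$ for every $i$.

*Step 3: restoring the row norms.* Split the removed indices into the disjoint increasing sets

$$S_t^1=\bigcup_{s\le t}(G_s\setminus F_s^2),\qquad S_t^2=\bigcup_{s\le t}F_s^2.$$

For $a=1,2$, let $P_t^{(a)}$ be the orthogonal projector onto $\mathcal Z_t+\operatorname{span}\{e_i:i\in S_t^a\}$. These projectors increase with $t$, and $P_0^{(a)}=0$. For $i\in R_t$, the set $F_t^{3-a}\cup\{i\}$ is disjoint from $S_t^a$. Lemma 1 therefore gives

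$$\|P_t^{(a)}e_i\|^2\le\eta:=1/(6L^2)\qquad(i\in R_t).\tag{12}$$

Abbreviate $P^{(a)}=P^{(a)}_{t-1}$ and $\Pi^{(a)}=I-P^{(a)}$. For $Y_t=\operatorname{diag}(y_t)$ supported on $R_{t-1}$, put

$$E_t=\tfrac12\big(\Pi^{(1)}Y_t\Pi^{(2)}+\Pi^{(2)}Y_t\Pi^{(1)}\big).$$

Then $E_t\mathcal Z_{t-1}=0$. Also $(E_t)_{ii}=0$ for $i\notin R_{t-1}$, because one of $\Pi^{(1)},\Pi^{(2)}$ annihilates $e_i$. Hence $\operatorname{diag}E_t=d_t$ is equivalent to

$$\big(1-P^{(1)}_{ii}-P^{(2)}_{ii}\big)y_{t,i}+\sum_jP^{(1)}_{ij}P^{(2)}_{ij}y_{t,j}=d_{t,i}\qquad(i\in R_{t-1}).\tag{13}$$

By (12), $\sum_j|P^{(1)}_{ij}P^{(2)}_{ij}|\le\eta$. Thus (13) is strictly diagonally dominant. Solve it, and set $\Gamma_t=\Gamma_{t-1}-E_t$.

We must show that these corrections do not accumulate. Let $\mu=\max_i\sum_{s\le t}|y_{s,i}|$. For a maximizing $i$, take absolute values in (13) and sum over the rounds $s\le t$ with $i\in R_{s-1}$. Lemma 2 and (12) give

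$$(1-2\eta)\mu\le\nu+\frac12\sum_{a=1}^2\sum_s\big\||Y_s|^{1/2}P^{(a)}_{s-1}e_i\big\|^2\le\nu+\mu L^2\eta.$$

Thus $\mu\le2\nu$. For every unit vector $v$, Lemma 2 also gives

$$\Big|\sum_{s\le t}v^{\mathrm T}E_sv\Big|\le\frac12\sum_{a=1}^2\sum_{s\le t}\big\||Y_s|^{1/2}(I-P^{(a)}_{s-1})v\big\|^2\le2\mu+2\mu L^2\le8\nu L^2.$$

By (10), $\|\Gamma_t-I\|\le1/2$. In particular, $\Gamma_t$ is positive definite.

*Step 4: answering the queries.* Choose a square matrix $B_t$ such that

$$B_tB_t^{\mathrm T}=\Gamma_t,\qquad B_t^{\mathrm T}=B_{t-1}^{\mathrm T}\text{ on }\mathcal Z_{t-1},\qquad x_t''\in B_t^{\mathrm T}\mathcal Z_t.\tag{14}$$

Such a matrix exists. Since $E_t\mathcal Z_{t-1}=0$, the restriction of $B_{t-1}^{\mathrm T}$ to $\mathcal Z_{t-1}$ is an isometry from the $\Gamma_t$ inner product to the Euclidean one. Extend it to $\mathcal Z_t$, using the extra dimension to place $x_t''$ in the image. Then extend it to $\mathbb R^N$.

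Choose a unit vector $v_t$, orthogonal to the earlier ones, with $x_t'\in\operatorname{span}(v_1,\dots,v_t)$. Return

$$A^{\mathrm T}\zeta_t=\Big(\sum_{j\le t}(h_j^{\mathrm T}\zeta_t')v_j,\ B_t^{\mathrm T}\zeta_t'+\zeta_t''\Big),\qquad Ax_t=\Big(\sum_{j\le t}(v_j^{\mathrm T}x_t')h_j+B_tx_t'',\ x_t''\Big).$$

After round $T$, complete $V$ and take $B=B_T$.

All the answers are correct for the final matrix (11). For $j>t$, we have $h_j\perp\mathcal Z_t$ and $v_j\perp x_t'$. By (14), $B^{\mathrm T}\zeta_t'=B_t^{\mathrm T}\zeta_t'$. Finally, $x_t''=B_t^{\mathrm T}z=B^{\mathrm T}z$ for some $z\in\mathcal Z_t$, so

$$Bx_t''=\Gamma_Tz=\Gamma_tz=B_tx_t''.$$

The method, being deterministic, therefore makes exactly these queries on (11).

*Step 5: properties of the system.* By Step 3, $(BB^{\mathrm T})_{ii}$ equals one minus the squared norm of row $i$ of $H$. Hence $A$ has unit rows.

Delete the upper rows outside $R=R_T$, and multiply the remaining upper rows by $1/20$. The result is

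$$\begin{pmatrix}I&B_R/20\\0&I\end{pmatrix}\begin{pmatrix}U_RV^{\mathrm T}/20&0\\0&I\end{pmatrix}.$$

The singular values of the first factor lie in $[0.93,1.07]$. Those of the second lie in $[1.35/\kappa,1]$. The product has full column rank and condition number less than $0.9\kappa$. Giving the deleted rows sufficiently small positive weights shows that $\kappa_*(A)\le\kappa$.

The first block of $\hat x=x_T$ is orthogonal to $v_{T+1}$, so $\|\hat x-x^*\|\ge1=\|x^*\|/\sqrt2$. By (9), $\|b-A\hat x\|\ge1/\kappa$, whereas $\|b\|\le48/\kappa$. □

The theorem also limits how little randomness can suffice. Suppose that a method with $s$ random bits and $Q$ products reaches relative residual below $1/50$ with positive probability on every such system. Trying all seeds and comparing residuals is deterministic. Hence $2^s(Q+1)>c(m\kappa^2)^{1/3}/\ln m$.

## 4. Comparisons

The comparisons in this section are analytical. No numerical experiments were run, and the constants in Algorithm 1 were chosen for the proof.

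### 4.1. Linear Equations

**Table 1.** Worst-case products needed to halve the error, for full column rank, unit rows and $\kappa_*\le\kappa$, with $2\le\kappa\le m^{1/4}$. Constants and logarithms are omitted.

| Method | Randomized | Products |
|---|---|---|
| GGK with a fixed threshold, by the bound in [1] | no | at most $m\kappa^2$ |
| Craig's method | no | at most $(m\kappa^2)^{1/3}$ |
| Every deterministic method | no | at least $(m\kappa^2)^{1/3}$ |
| Scaling by [10], then conjugate gradients | yes | at most $\kappa^3$ |
| Algorithm 1 | yes | at most $\kappa$ |

For bounded $\kappa$, the polylogarithmic upper bound already follows from [10], which also returns a scaling. The exponential gap comes from Theorem 2(a). By [9], the exponent of $\kappa$ in Theorem 1 cannot be lowered in general for methods that see only products. Theorem 2 does not restrict methods that may read all entries of $A$ without charge.

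### 4.2. Linear Inequalities

For inequalities, $\chi$ permits a different scaling on each face of $\mathcal P$.

**Proposition 1.** If $\mathcal P\ne\emptyset$, then $\chi(A,b)\le\max_J\kappa_*(A_J)$, where $J$ ranges over the nonempty linearly independent sets of constraints that are active at a common point of $\mathcal P$.

**Proof.** Use the absolute norm

$$\mathcal N(r)=\max\{\|Dr\|:D\succeq0\text{ diagonal},\ \|DA\|\le1\},$$

which satisfies $\mathcal N(Ax)\le\|x\|$. For $x\notin\mathcal P$, let $e$ be $x$ minus its projection onto $\mathcal P$. The optimality conditions and Carathéodory's theorem give $e=A_J^{\mathrm T}y$, with $y\ge0$ and $J$ as stated. For a positive diagonal $D$ on $J$ with $\|DA_J\|=1$,

$$\|e\|^2=y^{\mathrm T}(Ax-b)_J\le\|D^{-1}y\|\,\mathcal N((Ax-b)_+)\le\|(DA_J)^\dagger\|\,\|e\|\,\mathcal N((Ax-b)_+).$$

Take the infimum over $D$. □

The improvement over a fixed scaling can be polynomial. Let $\mathcal P\subset\mathbb R^{2d}$ be the product of $d$ regular $d$-gons, $d\ge4$, described by $m=d^2$ unit rows. Define a norm by taking the maximum modulus within each polygon and then the Euclidean norm of these $d$ maxima. Every outward normal of a polygon is within angle $\pi/d$ of an active edge normal, so this norm shows that $\chi\le\sqrt2$.

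Now consider any scaled Euclidean norm $\|Dr\|/\|DA\|$. We have $\|DA\|\ge\sqrt{d/2}\,\min_iD_{ii}$. A point just outside the facet of least weight then forces $H\ge\sqrt{d/2}$ in (2). For the maximum norm, a point just outside one edge of each polygon forces $H\ge\sqrt d$. These constants are at least of order $m^{1/4}$, while Algorithm 1 halves the distance with $O(\log^{7/2}m)$ products with high probability.

## 5. Conclusion

For unit-row systems with $\kappa_*\le\kappa$ and $2\le\kappa\le m^{1/4}$, the worst-case deterministic cost of halving the error is $(m\kappa^2)^{1/3}$ products, up to a logarithm. No deterministic block selection rule improves on conjugate gradients over this class by more than that factor. Gaussian probes reduce the cost to $\kappa$ times a polylogarithm, and they extend this guarantee to the best absolute norm for feasible inequalities. We have not determined the deterministic complexity for $\kappa>m^{1/4}$, the best logarithmic factors, or the effect of rounding errors.
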